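\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{H\arabic{cond}}
\def\Reals{\mathbb{R}}
\def\mean{\mathsf{E}}
\def\prob{\mathsf{Pr}}
\def\risk{\mathrm{risk}}
\def\est#1{\widehat{#1}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}

\begin{document}
\begin{center}
\large\bf On the cost of unknown noise inside the link of a nonlinear model
with a sparse underlying linear structure
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For the model $y=f(X\beta+\xi)+\epsilon$ with a known analytic link $f$, Chi
\cite{chi} obtained error bounds for $\beta$ when the law of the bounded noise
$\xi$ is known. We study the cost of not knowing that law, with $\|\beta\|_2$
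in a known compact subinterval of $(0,\infty)$. Let $f$ be bounded, increasing
and analytic on $\Reals$. If $f$ solves an algebraic equation $P(f,f')=0$, then
for Gaussian designs and sub-Gaussian $\epsilon$, an $s$-sparse $\beta$ can be
estimated at the rate $\sqrt{s\ln p/n}$ with \emph{both\/} noise laws unknown.
For one uniformly distributed covariate and normal $\epsilon$ of known
variance, the rate $n^{-1/2}$ is attainable for some design range and noise
level if and only if $f$ solves a translation invariant equation of a specified
form. The logistic, complementary log-log and Cauchy links do so, and the
probit link does not. In the same univariate model, for a Baire generic link
analytic on a disc, the minimax risk exceeds $n^{-1/2}$ by a power of $n$ along
a subsequence.

\medbreak\noindent
\textit{Keywords and phrases.} Nonlinear regression, Berkson error, sparsity,
regularization, semiparametric estimation, differential equation, minimax rate.

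\medbreak\noindent
\textit{AMS subject classification.} Primary 62J02; secondary 62G05, 62C20.
\end{abstract}

\section{Introduction}
This note is about the regression model
\begin{align}\label{eq:model}
  y_i=f(X_i^\top\beta+\xi_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{align}
where the link $f$ is known and $X_i^\top$ are the rows of
$X\in\Reals^{n\times p}$. The $\xi_i$ have law $\mu$, the $\epsilon_i$ have law
$\nu$, and all of them are independent of each other and of $X$. Denote by $s$
the number of nonzero coordinates of $\beta$. Throughout,
\[
  \beta=c\,\theta,\qquad \|\theta\|_2=1,\qquad c\in[c_-,c_+],
\]
where $0<c_-<c_+<\infty$ are known.

Chi \cite[Section 3.3]{chi} treated \eqref{eq:model} for analytic $f$, bounded
$\xi_i$ and known $\mu$, by applying $\ell_1$-regularized least squares with
the link $g(z)=\mean f(z+\xi_1)$. He remarked that regression is in general
impossible when $\mu$ is unknown, since $g$ is then unknown. The direction
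$\theta$ is still within reach of single index methods
\cite{brillinger,hristache,plan,dai}. These methods say nothing about the
length $c$, which they absorb into the link. The question is therefore how well
$c$ can be estimated.

The variable $\xi_i$ is a Berkson error. Huwang and Huang \cite{huwang} studied
polynomial regression with such errors. Wang \cite{wang}, whose work is the
closest to ours, obtained root-$n$ estimators for general nonlinear models from
two conditional moments. He allowed $\nu$ to be unknown, but required a
parametric family for $\mu$ and assumed identifiability. Nonparametric
treatments have relied on a known $\mu$ \cite{delaigle} or on an instrument
\cite{schennach}. For classical measurement error, identification without side
information is proved in \cite{schennachhu,gassiat}. For polynomial and
exponential links, each conditional moment of $y_i$ depends on $\mu$ through
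finitely many numbers. For a link such as the logistic, even the conditional
mean has an infinite dimensional nuisance parameter.

The purpose of the note is to show that the cost of this nuisance parameter is
governed by the equations that $f$ satisfies. To see why, let $f$ be logistic,
so that $f'=f-f^2$, and let $\epsilon_i$ have mean 0 and variance $\sigma^2$.
If $m_j(t)$ is the $j$th moment of $y_i$ when $X_i^\top\theta=t$, then
\[
  m_1'(t)=c\,[m_1(t)-m_2(t)+\sigma^2].
\]
This relation contains $c$ and is free of $\mu$. Theorem \ref{thm:upper} turns
the observation into an error bound for fixed designs, with $\mu$ and $\nu$
both unknown. For bounded $\xi_i$ and $\epsilon_i$ with enough moments, it
covers every nonconstant link that is analytic on $\Reals$ and algebraic in $x$
or in $e^x$. No identifiability or rank condition has to be checked.

The other two theorems concern one bounded covariate, bounded $\xi_i$ and
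normal $\epsilon_i$ of known variance. Theorem \ref{thm:iff} shows that for
bounded increasing analytic links, an equation of a more general type is
necessary for the rate $n^{-1/2}$. It is also sufficient when the design is
wide enough and the variance small enough. Theorem \ref{thm:generic} shows that
a generic analytic link loses a power of $n$ along a subsequence. Section
\ref{sec:examples} applies the results to sparse regression and to common links.

Several ingredients are borrowed. Removing a latent distribution by moment
restrictions is the idea of functional differencing \cite{bonhomme}. The
necessity part of Theorem \ref{thm:iff} uses the usual tangent space argument
\cite{vaart}, and Theorem \ref{thm:generic} uses moment matching for normal
mixtures \cite{wu}. Fitting a differential equation to smoothed data is also a
known device \cite{gugushvili}. The contrast between the logistic and probit
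links recalls Chamberlain's theorem for binary panel data \cite{chamberlain},
although the model and the mechanism are different.

\section{Main results}
We write $\xi$ and $\epsilon$ for independent variables with laws $\mu$ and
$\nu$, and $f^j$ for the $j$th power of $f$. The constant $C$ may change from
line to line.

\subsection{Conditions and general error bounds}
Fix integers $N,J\ge1$. Let $\cQ$ be the space of tuples
$Q=(\varphi_0,\ldots,\varphi_N)$ of real polynomials of degree at most $J$, and
put
\[
  \Pi Q=\sum_{a=0}^N(\varphi_a\circ f)^{(a)},\qquad \cR=\ker\Pi .
\]
Each element of $\cR$ is an autonomous differential equation for $f$.

\begin{cond}\label{H1}
The link $f$ is real analytic on $\Reals$, and some $Q\in\cR$ has a term
$(\varphi_a\circ f)^{(a)}$ that is not identically zero.
\end{cond}

Averaging over $\xi$ can erase a periodic link. The next condition prevents
this.

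\begin{cond}\label{H2}
The law $\mu$ belongs to a weakly compact set $\cM$, and one of the following
holds.

(i) All laws in $\cM$ are supported in $[-r,r]$, and each nonzero function in
$\Pi\cQ$ is free of zeros on some half-line.

(ii) The link $f$ is a bounded rational function of $e^x$.
\end{cond}

We now define the estimator of $c$. Let $\est\theta$ be a pilot unit vector. We
regard it as fixed, as we may when it comes from a separate sample. Put
$t_i=X_i^\top\est\theta$ and let $i(t)$ be the first index that minimizes
$|t-t_i|$. Fix $R>0$ and a $C^\infty$ probability density $\kappa$ supported in
$I=[-R/2,R/2]$. For a polynomial $\varphi$ and $t\in I$, define
\[
  \est S_\varphi(t)=\int_{-R}^R\kappa(v-t)\,\varphi(y_{i(v)})\,dv,
  \qquad
  \Delta^2=\int_{-R}^R|v-t_{i(v)}|\,dv .
\]
The bandwidth does not shrink with $n$. If the $t_i$ are well spread over
$[-R,R]$, then $\Delta$ is of order $n^{-1/2}$.

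Suppose $\mean|\epsilon|^{2J}\le K$. On polynomials of degree at most $J$, the
operator $T_\nu\varphi(w)=\mean\varphi(w+\epsilon)$ and its inverse have the
form $1+\sum_{l=1}^Jb_l\partial^l$. Let $\mathcal B$ be the set of operators of
this form with $\max_l|b_l|\le K'$, where $K'=K'(K,J)$ is chosen so that
$T_\nu^{-1}\in\mathcal B$ for every such $\nu$. Define
\[
  \est G(\gamma,B)^2=\sum_{Q}\Big\|\sum_{a=0}^N\gamma^{-a}\,
  \est S_{B\varphi_a}^{(a)}\Big\|_{L^2(I)}^2,
\]
where $Q=(\varphi_a)$ runs over a fixed basis of $\cR$. Let $(\est c,\est B)$
minimize $\est G$ over $[c_-,c_+]\times\mathcal B$.

\begin{theorem}\label{thm:upper}
Suppose Conditions \ref{H1} and \ref{H2} hold,
$\mean|\epsilon|^{2J}\le K$, and either $f$ is bounded or
$\|X\beta\|_\infty\le K$. Then for every fixed $X$ and $\est\theta$,
\[
  \mean|\est c-c|\le C\Delta\,\big[1+\|X(\est\theta-\theta)\|_2\big],
\]
where $C$ does not depend on $n$, $p$, $X$, $\beta$, $\est\theta$,
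$\mu\in\cM$ or $\nu$.
\end{theorem}

When $\Delta=O(n^{-1/2})$, the bound is of order $n^{-1/2}$ plus the root mean
square error of the pilot index. For each $\gamma$, minimizing over $B$ is a
convex quadratic problem in $J$ variables. The law $\mu$ is never estimated.

For the converse results it is enough to consider one covariate. Let
\begin{align}\label{eq:one}
  y_i=f(cx_i+\xi_i)+\epsilon_i,\qquad
  x_i\ \text{i.i.d.\ uniform on }[-R,R],\qquad \epsilon_i\sim N(0,\sigma^2),
\end{align}
with $\sigma>0$ known. Fix $r>0$ and define
\[
  \risk_n(f)=\inf_{\est c}\ \sup_{c,\mu}\ \mean|\est c-c|,
\]
where $c\in[c_-,c_+]$ and $\mu$ ranges over the laws on $[-r,r]$ with mean 0.
The next condition allows nonlocal equations with infinitely many terms. It
involves a constant $A>0$.

\begin{cond}\label{H3}
There are continuous functions $\rho_1,\rho_2,\ldots$, not all zero and
supported in a common bounded interval, such that
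$\|\rho_j\|_\infty=O(A^j/\sqrt{j!})$ and
\begin{align}\label{eq:relation}
  \sum_{j\ge1}\int\rho_j(z)f(z+u)^j\,dz
  \quad\text{does not depend on }u\in\Reals .
\end{align}
\end{cond}

\begin{theorem}\label{thm:iff}
Let $f$ be bounded, strictly increasing and real analytic on $\Reals$.

(1) If Condition \ref{H3} holds with some $A<1/\sigma$, then
$\risk_n(f)=O(n^{-1/2})$ for every sufficiently large $R$.

(2) If $\liminf_n\sqrt n\,\risk_n(f)<\infty$ for some $R$, then Condition
\ref{H3} holds with every $A>1/\sigma$.

In particular, the rate $n^{-1/2}$ is attainable for some $R$ and $\sigma$ if
and only if Condition \ref{H3} holds with some $A$.
\end{theorem}

Next fix $R_0>c_+R+r$. Let $\mathcal A$ be the Banach space, under the supremum
norm, of functions that are continuous on $\{z\in\mathbb C:|z|\le R_0\}$,
analytic inside, and real on the real axis. This is the regularity assumed in
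\cite[Section 3.3]{chi}.

\begin{theorem}\label{thm:generic}
There is $\delta_0=\delta_0(r,R_0)>0$ such that, for each $\sigma>0$, every $f$
in a dense $G_\delta$ subset of $\mathcal A$ satisfies
\[
  \risk_n(f)>n^{-1/2+\delta_0}\quad\text{for infinitely many } n .
\]
\end{theorem}

The links with $f'>0$ on $[-c_+R-r,c_+R+r]$ form a nonempty open subset of
$\mathcal A$, so the conclusion holds for generic links among them. For these
links a known $\mu$ gives the rate $n^{-1/2}$, because the derivative of
$\mean(x_1y_1)$ in $c$ is bounded away from 0. The loss is therefore due to not
knowing $\mu$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\Delta\le1$. Let
$m_\varphi(v)=\mean\varphi(f(cv+\xi)+\epsilon)$. Define $S_\varphi$ and $G$ in
the same way as $\est S_\varphi$ and $\est G$, with $m_\varphi(v)$ in place of
$\varphi(y_{i(v)})$.

We first bound $\est G-G$. The set $\{v\in[-R,R]:i(v)=i\}$ is an interval. If
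its length is $w_i$, the integral of $|v-t_i|$ over it is at least $w_i^2/4$.
Hence $\sum_iw_i^2\le4\Delta^2$. Let $\varphi$ be a monomial of degree at most
$J$. The $\varphi(y_i)$ are independent, with means
$m_\varphi(X_i^\top\theta)$ and variances at most $C$. The function $m_\varphi$
is Lipschitz on bounded sets, uniformly in the parameters. Also, either
$m_\varphi$ or the $X_i^\top\theta$ are bounded. So for $|v|\le R$,
\[
  |m_\varphi(v)-m_\varphi(X_i^\top\theta)|
  \le C|v-t_i|+C|X_i^\top(\est\theta-\theta)| .
\]
Derivatives of $\est S_\varphi$ and $S_\varphi$ fall on $\kappa$. Thus, for
$a\le N$ and $t\in I$, the variable
$\est S_\varphi^{(a)}(t)-S_\varphi^{(a)}(t)$ has variance at most $C\Delta^2$.
By the Cauchy--Schwarz inequality, its mean is at most
$C\Delta^2+C\Delta\|X(\est\theta-\theta)\|_2$ in absolute value. Since
$\gamma^{-1}$ and $B$ are bounded,
\begin{align}\label{eq:dev}
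  \mean\sup_{\gamma,B}|\est G(\gamma,B)-G(\gamma,B)|
  \le C\Delta\big[1+\|X(\est\theta-\theta)\|_2\big].
\end{align}

We next compute $G$. Let $V$ have density $\kappa$ and be independent of $\xi$.
Put $\Gamma h(t)=\mean h(ct+cV+\xi)$, and define a linear map on $\cQ$ by
\[
  \Lambda Q=\big((c/\gamma)^a\,T_\nu B\varphi_a\big)_{a=0}^N .
\]
Since $S_{B\varphi}=\Gamma[(T_\nu B\varphi)\circ f]$, differentiation gives
\begin{align}\label{eq:G}
  \sum_a\gamma^{-a}S_{B\varphi_a}^{(a)}=\Gamma\,\Pi\,\Lambda Q .
\end{align}
In particular, $G(c,T_\nu^{-1})=0$.

The map $\Gamma:\Pi\cQ\to L^2(I)$ is injective. Indeed, suppose $h\in\Pi\cQ$
and $\Gamma h=0$ on $I$. In case (i) of Condition \ref{H2}, $cV+\xi$ is
bounded, so $\Gamma h$ is analytic and vanishes on $\Reals$. Then $h$ cannot
have a constant nonzero sign on a half-line, and so $h=0$. In case (ii), $h$ is
again a bounded rational function of $e^x$. It is bounded and analytic on a
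strip around $\Reals$, so $\Gamma h=0$ on $\Reals$. The limits of $h$ at
$\pm\infty$ are then 0, and $h$ decays exponentially. Its Fourier transform is
therefore analytic. It vanishes near 0, where the characteristic function of
$cV+\xi$ does not. Again $h=0$.

The space $\Pi\cQ$ has finite dimension, and $\|\Gamma h\|_{L^2(I)}$ is
continuous in $(c,\mu,h)$. By compactness, $\Gamma$ is bounded below uniformly
in $(c,\mu)$. Give $\cQ$ an inner product and let $P$ be the orthogonal
projection onto $\cR$. Then \eqref{eq:G} yields
\begin{align}\label{eq:Glower}
  G(\gamma,B)\ge C^{-1}\|(1-P)\Lambda P\| .
\end{align}
It remains to show that a wrong $B$ cannot compensate for a wrong $\gamma$.

\begin{lemma}\label{lem:jordan}
Under Condition \ref{H1}, $|\ln(c/\gamma)|\le C\|(1-P)\Lambda P\|$.
\end{lemma}

Granting the lemma, \eqref{eq:Glower} and the definition of
$(\est c,\est B)$ give
\[
  |\est c-c|\le C\,G(\est c,\est B)\le 2C\sup|\est G-G|,
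\]
and \eqref{eq:dev} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jordan}]
Let $D$ multiply the $a$th component of $Q$ by $a$. Let $\mathcal Z$ be the
span of $\partial,\ldots,\partial^J$, acting on all components alike. Its
elements are nilpotent and commute with $D$. We have
\[
  \Lambda=\exp(\tau D+Z),\qquad \tau=\ln(c/\gamma),\qquad
  Z=\ln(T_\nu B)\in\mathcal Z .
\]
Put $\eta=\|(1-P)\Lambda P\|$. Since $\tau$ is bounded, we may assume $\eta$ is
small. The map $\Lambda'=\Lambda-(1-P)\Lambda P$ preserves $\cR$, and
$\|\Lambda'-\Lambda\|=\eta$. The possible $\Lambda$ lie in a compact set of
matrices with positive eigenvalues. On a neighborhood of this set the principal
logarithm is defined and Lipschitz. Being a polynomial in $\Lambda'$, the map
$\ln\Lambda'$ preserves $\cR$. Therefore
\begin{align}\label{eq:log}
  \|(1-P)(\tau D+Z)P\|=\|(1-P)(\ln\Lambda-\ln\Lambda')P\|\le C\eta .
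\end{align}

Consider the linear map $(\tau,Z)\mapsto(1-P)(\tau D+Z)P$ on
$\Reals\times\mathcal Z$. If $(\tau,Z)$ is in its kernel, then $\tau D+Z$
preserves $\cR$. By the Jordan--Chevalley decomposition, its diagonalizable
part $\tau D$ is a polynomial in $\tau D+Z$, and so preserves $\cR$ too. If
$\tau\ne0$, the spectral projections of $D$ then preserve $\cR$. This means
that every term of every equation in $\cR$ vanishes separately, contrary to
Condition \ref{H1}. Thus the functional $\tau$ vanishes on the kernel. As the
dimension is finite, $|\tau|\le C\|(1-P)(\tau D+Z)P\|$. Now apply
\eqref{eq:log}.
\end{proof}

The two lower bounds need some preparation. Suppose $|f|\le b$ on
$[-c_+R-r,c_+R+r]$. Let $\phi$ be the $N(0,\sigma^2)$ density and
$\mathbb H=L^2(dy/\phi(|y|+b))$. From
$1/\phi(|y|+b)\le1/\phi(y-b)+1/\phi(y+b)$ and a Gaussian integral,
\[
  \|\phi(\cdot-w)\|_{\mathbb H}^2\le2\exp\{(|w|+b)^2/\sigma^2\},
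  \qquad w\in\mathbb C .
\]
Cauchy's estimate on the circle $|w|=\sigma\sqrt j$ then gives
\begin{align}\label{eq:ej}
  \phi(\cdot-w)=\sum_{j\ge0}e_jw^j,\qquad
  \|e_j\|_{\mathbb H}=O(A^j/\sqrt{j!})\quad\text{for each }A>1/\sigma .
\end{align}
In \eqref{eq:one}, the conditional density of $y_i$ given $x_i=x$ is
\begin{align}\label{eq:dens}
  p_{c,\mu}(x)=\sum_{j\ge0}e_j\int f(cx+u)^j\,\mu(du).
\end{align}
We use the same formula for signed $\mu$. Regard $p_{c,\mu}$ as an element of
the space $\mathbb L$ of $\mathbb H$-valued functions that are square
integrable under the uniform law on $[-R,R]$. Every conditional density is at
least $\phi(|y|+b)$, so the squared distance in $\mathbb L$ bounds the $\chi^2$
divergence for one observation. Pinsker's inequality and Le Cam's two point
bound show that, for admissible $(c,\mu)$ and $(c',\mu')$,
\begin{align}\label{eq:lecam}
  \|p_{c,\mu}-p_{c',\mu'}\|_{\mathbb L}^2\le\frac1{4n}
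  \quad\Longrightarrow\quad \risk_n(f)\ge\frac{|c-c'|}4 .
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
(1) After convolution with a narrow smooth bump, we may assume that the
$\rho_j$ are smooth and that $\|\rho_j'\|_\infty=O(A^j/\sqrt{j!})$ as well.

We first modify the equation so that it is sensitive to scale. Suppose
\eqref{eq:relation} held for $(z^k\rho_j(z))_j$ for all $k\ge0$.
Differentiating in $u$ and using the Weierstrass approximation theorem, we
would get
\[
  f'(z+u)\sum_{j\ge1}j\rho_j(z)f(z+u)^{j-1}=0\quad\text{for all }z,u .
\]
For each $z$, the entire function $\sum_jj\rho_j(z)w^{j-1}$ would vanish on an
interval, so all $\rho_j$ would be zero. Hence there is a least $k\ge1$ for
which \eqref{eq:relation} fails. Replace $\rho_j$ by $z^{k-1}\rho_j$ and put
\[
  \Psi(\lambda,u)=\sum_{j\ge1}\int\rho_j(z)f(\lambda z+u)^j\,dz .
\]
Then $\Psi(1,u)$ is a known constant $\Psi_0$, while
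\[
  h(u):=\partial_\lambda\Psi(1,u)
  =\frac{d}{du}\sum_{j\ge1}\int z\rho_j(z)f(z+u)^j\,dz
\]
is not identically zero. The function $h$ is analytic, and it is integrable
because $f$ is bounded and monotone.

If $\mean h(v+\xi)=0$ for $v\in[0,1]$, the same holds for all $v$ by
analyticity. The characteristic function of $\xi$ has isolated zeros, so
Fourier transformation would give $h=0$. By weak compactness, the norm of
$\mean h(\cdot+\xi)$ in $L^2[0,1]$ is therefore bounded away from 0 uniformly
in $\mu$. With $\lambda=c/\gamma$ and $v\in[0,1]$, put
\[
  U_\gamma(v)=\mean\Psi(\lambda,\lambda v+\xi)-\Psi_0
  =(\lambda-1)\,\mean h(v+\xi)+O((\lambda-1)^2).
\]
Then $U_c=0$, and there is $\eta_0>0$, not depending on $(c,\mu)$, such that
\begin{align}\label{eq:local}
  \|U_\gamma\|_{L^2[0,1]}\ge C^{-1}|\gamma-c|
  \quad\text{for }\gamma\in[c_-,c_+],\ |\gamma-c|\le2\eta_0 .
\end{align}

We next estimate $U_\gamma$. Let $H_j$ be the Hermite polynomial with
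$\mean H_j(w+\epsilon)=w^j$. For each $\tau>0$,
\[
  \mean H_j(w+\epsilon)^2
  =j!\sum_{l=0}^j\binom jl\frac{w^{2l}}{l!}\sigma^{2(j-l)}
  \le j!\,e^{w^2/\tau}(\sigma^2+\tau)^j .
\]
Suppose the $\rho_j$ are supported in $[-R_1,R_1]$, and let
$R\ge(R_1+1)/c_-$. Define
\[
  \est U_\gamma(v)=\frac{2R\gamma}{n}\sum_{i=1}^n\sum_{j\ge1}
  \rho_j(\gamma x_i-v)H_j(y_i)-\Psi_0 .
\]
Since $A\sigma<1$, the series and its derivative in $\gamma$ converge in mean
square, uniformly in all parameters. The substitution $z=\gamma x-v$ shows that
$\mean\est U_\gamma=U_\gamma$. Both $\est U_\gamma(v)$ and
$\partial_\gamma\est U_\gamma(v)$ have variance $O(1/n)$. Integrating the
derivative over $[c_-,c_+]$, we get
\begin{align}\label{eq:Udev}
  \mean\sup_\gamma\|\est U_\gamma-U_\gamma\|_{L^2[0,1]}=O(n^{-1/2}).
\end{align}

Finally we localize. Since $f$ is strictly increasing, there is a polynomial
$\sum_ja_jw^j$ with $|\sum_ja_jf(z)^j-z|\le R\eta_0/6$ for $|z|\le c_+R+r$. The
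statistic
\[
  \frac3{nR^2}\sum_ix_i\sum_ja_jH_j(y_i)
\]
has mean within $\eta_0/2$ of $c$ and variance $O(1/n)$. Let $\tilde c$ be its
projection onto $[c_-,c_+]$, so that $\prob\{|\tilde c-c|>\eta_0\}=O(1/n)$. Let
$\est c$ minimize $\|\est U_\gamma\|_{L^2[0,1]}$ over $\gamma\in[c_-,c_+]$ with
$|\gamma-\tilde c|\le\eta_0$. If $|\tilde c-c|\le\eta_0$, then \eqref{eq:local}
gives $|\est c-c|\le2C\sup_\gamma\|\est U_\gamma-U_\gamma\|_{L^2[0,1]}$.
Together with \eqref{eq:Udev}, this proves (1).

(2) Fix $c\in(c_-,c_+)$ and let $\mu_0$ be uniform on $[-r,r]$. Let
$\mathcal T$ be the space of all $p_{c,m}$, where $m$ is a signed measure on
$[-r,r]$ with bounded density and $\int dm=\int u\,dm=0$. By \eqref{eq:ej}, the
series \eqref{eq:dens} is smooth in $c$. Put $\dot p=\partial_cp_{c,\mu_0}$.

Suppose $\dot p$ is in the closure of $\mathcal T$. Given $\eta>0$, choose $m$
with $\|\dot p-p_{c,m}\|_{\mathbb L}\le\eta$. For small $t>0$, the pair
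$(c+t,\mu_0-tm)$ is admissible and
\[
  \|p_{c+t,\mu_0-tm}-p_{c,\mu_0}\|_{\mathbb L}\le t\eta+O(t^2).
\]
Taking $t=1/(3\eta\sqrt n)$ in \eqref{eq:lecam} gives
$\liminf\sqrt n\,\risk_n(f)\ge1/(12\eta)$. Since $\eta$ is arbitrary, this
contradicts the assumption.

Hence some $\chi\in\mathbb L$ is orthogonal to $\mathcal T$ and not to
$\dot p$. Let $\chi_j(x)=\langle\chi(x),e_j\rangle_{\mathbb H}$ on $[-R,R]$,
and $\chi_j=0$ elsewhere. By \eqref{eq:ej},
$\|\chi_j\|_{L^1}=O(A^j/\sqrt{j!})$ for each $A>1/\sigma$. The expansion of
$\dot p$ has no term with $j=0$, so some $\chi_j$ with $j\ge1$ is nonzero.
Orthogonality to $\mathcal T$ says that
\[
  u\mapsto\sum_{j\ge1}\int\chi_j(x)f(cx+u)^j\,dx
\]
is affine on $[-r,r]$. Being analytic, it is affine on $\Reals$. Let $\rho_j$
be the convolution of $\chi_j(\cdot/c)$ with $\kappa'$. These functions satisfy
the required bounds, and \eqref{eq:relation} holds because $\int\kappa'=0$.
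They are not all zero, since the Fourier transforms of the two factors are
entire.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For fixed $n$, $\risk_n(f)$ is continuous in $f\in\mathcal A$. Indeed,
estimators may be restricted to $[c_-,c_+]$, and the law of the sample is
continuous in $f$ in total variation, uniformly in $(c,\mu)$. By Baire's
theorem, it suffices to show that each nonconstant real polynomial $f_0$ can be
approximated by links with $\risk_n(f)>n^{-1/2+\delta_0}$ for some arbitrarily
large $n$. Let $d$ be the degree of $f_0$ and let $k$ be a large integer. Below,
$C_1$ and $C_2$ depend only on $r$ and $R_0$, while the $O(\cdot)$ and
$o(\cdot)$ terms may depend on all fixed quantities, including $f_0$.

We perturb $f_0$ by a function that is nearly constant but consists of high
frequencies. Let $T_\pm$ be the Taylor polynomials of $e^{\mp ikz}$ of degree
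$C_1k-1$, and put
\[
  W(z)=\tfrac12\big[e^{ikz}T_+(z)+e^{-ikz}T_-(z)\big]\in\mathcal A .
\]
If the integer $C_1$ is large enough, then on the disc
\[
  |W-1|\le e^{2kR_0}(eR_0/C_1)^{C_1k}\le e^{-k}.
\]
Let $M=(C_1+1)k$. The next lemma gives a filter that separates $W$ from
polynomials.

\begin{lemma}\label{lem:filter}
There is a real signed measure $m$ on $[-r,r]$, of total variation
$\|m\|\le e^{C_2k}$, such that for every polynomial $P$ of degree less than $M$,
\[
  \int P(u)\,m(du)=0,\qquad \int P(u)e^{\pm iku}\,m(du)=P(0).
\]
\end{lemma}

Assume the lemma for the moment. For real $z$ and $\deg P<k$, it gives
\begin{align}\label{eq:filter}
  \int P(z+u)\,m(du)=0,\qquad \int(PW)(z+u)\,m(du)=(PW)(z).
\end{align}
Put $\tau=e^{-(C_2+1)k}$, $\eta=\tau^2$ and
\[
  f(z)=f_0(z)+\tau zf_0'(z)W(z).
\]
Then $f\to f_0$ in $\mathcal A$ as $k\to\infty$. Let
$J_k=\lfloor k/\sqrt{\ln k}\rfloor$, so that $dJ_k<k$ for large $k$. Uniformly
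on the disc and in $j\le J_k$,
\[
  f^j=f_0^j+\tau z(f_0^j)'W+O(\tau^2e^{o(k)}).
\]
By Cauchy's estimates, on $[-c_+R-r,c_+R+r]$ the first two derivatives of $f^j$
are at most $e^{o(k)}$ in size, and $(f^j)'-(f_0^j)'=O(\tau e^{o(k)})$. Using
\eqref{eq:filter} and $\tau\|m\|\le e^{-k}$, we get for real $|z|\le c_-R$,
\begin{align}\label{eq:mimic}
  \tau\int f(z+u)^j\,m(du)=\eta\big[z(f^j)'(z)+O(e^{-k+o(k)})\big].
\end{align}

Let $\check m$ be the reflection of $m$ about 0, and let $\mu_*$ be the unit
mass at 0. Define
\[
  \mu_1=(1-2\tau\|m\|)\mu_*+\tau(|m|+|\check m|),\qquad \mu_2=\mu_1+\tau m .
\]
Both are probability laws on $[-r,r]$ with mean 0, and
$\|\mu_1-\mu_*\|\le4e^{-k}$. By Taylor's formula,
\begin{align}\label{eq:scale}
  \int\big[f((1+\eta)z+u)^j-f(z+u)^j\big]\mu_1(du)
  =\eta\big[z(f^j)'(z)+O(e^{-k+o(k)})\big].
\end{align}
Now compare the parameters $(c_-(1+\eta),\mu_1)$ and $(c_-,\mu_2)$. By
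\eqref{eq:mimic} and \eqref{eq:scale} with $z=c_-x$, their coefficients in
\eqref{eq:dens} differ by $O(\eta e^{-k+o(k)})$ for $j\le J_k$. For $j>J_k$
they differ by at most $2b^j$, where $b=\|f_0\|_\infty+1$. Since
$J_k\ln J_k/k\to\infty$, \eqref{eq:ej} shows that these terms contribute
$O(e^{-Lk})$ for every $L$. Therefore, for large $k$,
\[
  \|p_{c_-(1+\eta),\mu_1}-p_{c_-,\mu_2}\|_{\mathbb L}^2\le\eta^2e^{-k}.
\]
Take $n=\lfloor e^k/(4\eta^2)\rfloor=\lfloor e^{(4C_2+5)k}/4\rfloor$. By
\eqref{eq:lecam},
\[
  \risk_n(f)\ge c_-\eta/4=(c_-/4)\,e^{-(2C_2+2)k}.
\]
For large $k$ this exceeds $n^{-1/2+\delta_0}$, with $\delta_0=1/(8C_2+11)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $L=3M$ and $r'=\min(r,1)$. Let $\omega$ be the law of the sum of $L$
independent variables uniform on $[-r'/L,r'/L]$. For $a\le L$, its $a$th
derivative is a measure on $[-r,r]$ of total variation at most $(L/r')^a$. Its
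characteristic function is $\psi(\zeta)=[\sin(r'\zeta/L)/(r'\zeta/L)]^L$, and
$|\psi(\zeta)|\ge2^{-L}$ for complex $|\zeta|\le L$.

Let $F(\zeta)=0$ near the disc $|\zeta|\le1/3$ and $F(\zeta)=1/\psi(k\zeta)$
near the discs $|\zeta\mp1|\le1/3$. With $\Omega(\zeta)=(\zeta^3-\zeta)^M$,
Hermite's interpolation formula
\[
  \sum_{a<L}p_a\zeta^a=\frac1{2\pi i}\oint
  \frac{F(v)\,[\Omega(v)-\Omega(\zeta)]}{(v-\zeta)\,\Omega(v)}\,dv
\]
gives the polynomial whose derivatives of order less than $M$ agree with those
of $F$ at $0$ and $\pm1$. The integral is over the boundaries of the three
discs. There $|F|\le2^L$ and $|v^3-v|$ is bounded away from 0, so $|p_a|\le C^M$
with an absolute constant $C$.

Put $m=\sum_{a<L}p_a(i/k)^a\omega^{(a)}$. Then $\|m\|\le e^{C_2k}$, and
\[
  \int e^{i\zeta u}m(du)=\psi(\zeta)\sum_{a<L}p_a(\zeta/k)^a .
\]
This function is $O(\zeta^M)$ at 0 and $1+O((\zeta\mp k)^M)$ at $\pm k$, which
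is equivalent to the required identities. The complex conjugate of $m$
satisfies them too, so we may replace $m$ by its real part.
\end{proof}

\section{Algebraic links, sparse regression and the probit link}
\label{sec:examples}

\subsection{Links that solve a first order equation}
Conditions \ref{H1} and \ref{H2} can be verified for a large class at once.

\begin{prop}\label{prop:alg}
Let $f$ be nonconstant, real analytic on $\Reals$, and monotone on some
half-line. Suppose $P(f,f')=0$ for a nonzero real polynomial $P$. Then for
suitable $N$ and $J$, Conditions \ref{H1} and \ref{H2}(i) hold with $\cM$ the
set of all laws on $[-r,r]$, for any $r$.
\end{prop}

\begin{proof}
Work in the field of fractions of the real analytic functions on $\Reals$.
Since $f$ is nonconstant, it is transcendental over $\Reals$. So
$\mathbb K=\Reals(f,f')$ has a finite degree $d$ over $\Reals(f)$.
Differentiating the minimal equation of $f'$ shows that $f''\in\mathbb K$, so
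$\mathbb K$ is closed under differentiation.

Take $N=d$. By the chain rule,
$(\varphi\circ f)^{(a)}=\sum_{l\le a}h_{al}\,\varphi^{(l)}(f)$, where the
$h_{al}\in\mathbb K$ do not depend on $\varphi$. Expand the $h_{al}$ with
$a\le N$ in a basis of $\mathbb K$ over $\Reals(f)$ and take a common
denominator. This shows that $\dim\Pi\cQ\le d(J+C)$, with $C$ independent of
$J$. Since $\dim\cQ=(d+1)(J+1)$, we get $\dim\cR\to\infty$ as $J\to\infty$. On
the other hand, $(\varphi\circ f)^{(a)}=0$ forces $\varphi\circ f$ to be a
polynomial of degree less than $a$. So the tuples whose terms all vanish form a
space of dimension at most $N(N+1)/2$. Condition \ref{H1} follows for large $J$.

A nonzero $h\in\Pi\cQ$ lies in $\mathbb K$, and so satisfies
$\sum_lP_l(f)h^l=0$ with polynomials $P_l$ and $P_0\ne0$. Every zero of $h$ is
a zero of $P_0(f)$. There are finitely many of these on the half-line where $f$
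is monotone. This gives Condition \ref{H2}(i).
\end{proof}

Suppose $f$ is nonconstant, analytic on $\Reals$, and algebraic over
$\Reals(x)$ or $\Reals(e^x)$. Then $f$ and $f'$ lie in a field of transcendence
degree one, so they are algebraically dependent. Also $f'$ has finitely many
zeros, by the last argument in the proof. The proposition thus covers rational
functions without real poles, $x/\sqrt{1+x^2}$, the logistic function, $\tanh$,
and the Richards curves $(1+e^{-x})^{-a}$ with rational $a>0$. For the logistic
function and $\tanh$, Condition \ref{H2}(ii) allows $\mu$ to range over any
tight family, with no moment assumption.

\subsection{$\ell_1$-regularized estimation with both noise laws unknown}
Suppose there are $2n$ observations, with $X_i$ i.i.d.\ $N(0,I_p)$. Following
\cite{brillinger,plan}, we estimate the direction from the first half as if the
model were linear. Let
\[
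  \tilde\theta=\mathop{\arg\min}_{v\in\Reals^p}
  \Big[\Big\|v-\frac1n\sum_{i=1}^ny_iX_i\Big\|_2^2+c_r\|v\|_1\Big],
  \qquad \est\theta=\tilde\theta/\|\tilde\theta\|_2,
\]
with $\est\theta$ any fixed unit vector if $\tilde\theta=0$. Compute $\est c$
from the second half as in Theorem \ref{thm:upper}, and put
$\est\beta=\est c\,\est\theta$.

\begin{prop}\label{prop:sparse}
Let $f$ be bounded and strictly increasing. Suppose Conditions \ref{H1} and
\ref{H2} hold and $\mean\exp(\epsilon^2/K_0^2)\le2$. Given $q\in(0,1)$, there
are constants $C'$ and $C$, not depending on $n$, $p$, $\beta$, $\mu\in\cM$ or
$\nu$, such that with $c_r=C'\sqrt{\ln(2p)/n}$,
\[
  \prob\Big\{\|\est\beta-\beta\|_2\le C\sqrt{s\ln(2p)/n}\Big\}\ge1-q .
\]
\end{prop}

This is the order of error obtained in \cite{chi} when the mean function is
known. Here the bound holds for $\beta$ itself, including its length.

\begin{proof}
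Since $\|\est\beta-\beta\|_2\le2c_+$, we may assume $n\ge\ln(2p)$. With
$T\sim N(0,1)$ independent of $\xi$, we have $\mean(y_1X_1)=\lambda\theta$,
where $\lambda=\mean[Tf(cT+\xi)]$. By monotonicity $\lambda>0$, and by
compactness it is bounded away from 0. The coordinates of $y_iX_i$ are
sub-exponential. By Bernstein's inequality, for suitable $C'$ the event
\[
  \Big\|\frac1n\sum_{i=1}^ny_iX_i-\lambda\theta\Big\|_\infty\le c_r/2
\]
has probability at least $1-q/2$. The vector $\tilde\theta$ is obtained by soft
thresholding at $c_r/2$. On this event, therefore,
$\|\tilde\theta-\lambda\theta\|_2\le c_r\sqrt s$ and
$\|\est\theta-\theta\|_2\le2c_r\sqrt s/\lambda$.

Condition on the first half, and let $X$ denote the design of the second. The
$t_i$ are i.i.d.\ $N(0,1)$, so $\mean\min_i|v-t_i|\le C/n$ uniformly in
$|v|\le R$. Hence $\mean\Delta^2\le C/n$. Also
$\mean\|X(\est\theta-\theta)\|_2^2=n\|\est\theta-\theta\|_2^2$. Theorem
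\ref{thm:upper} and the Cauchy--Schwarz inequality give
$\mean|\est c-c|\le C(n^{-1/2}+\|\est\theta-\theta\|_2)$. The result follows
from Markov's inequality and
$\|\est\beta-\beta\|_2\le|\est c-c|+c_+\|\est\theta-\theta\|_2$.
\end{proof}

\subsection{Four common links}
We return to \eqref{eq:one}. The logistic, complementary log-log and Cauchy
links satisfy the following equations:
\begin{align*}
  f(x)&=1/(1+e^{-x}), & f'&=f-f^2,\\
  f(x)&=1-\exp(-e^x), & f(x+\ln2)&=2f(x)-f(x)^2,\\
  f(x)&=1/2+\pi^{-1}\arctan x, & f'&=\pi^{-1}\sin^2(\pi f).
\end{align*}
Integrating the translates of each equation against $\kappa$, and expanding
$\sin^2$ in its power series, gives Condition \ref{H3} with every $A>0$. So for
these links $\risk_n(f)=O(n^{-1/2})$ at every noise level, once $R$ is large
enough. The probit link behaves differently.

\begin{prop}\label{prop:probit}
Let $f$ be positive, bounded, strictly increasing and real analytic on
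$\Reals$. Suppose $\ln f(x)\sim-a|x|^\alpha$ as $x\to-\infty$, for some $a>0$
and $\alpha>1$. Then $\sqrt n\,\risk_n(f)\to\infty$ for all $R,r,\sigma>0$. In
particular, this holds for the standard normal distribution function.
\end{prop}

\begin{proof}
By Theorem \ref{thm:iff}(2), it suffices to show that Condition \ref{H3} fails
for every $A$. Suppose it holds. Letting $u\to-\infty$ shows that the constant
in \eqref{eq:relation} is 0. For $t\ge1$, put
\[
  L_j(t)=\int e^{-tx}f(x)^j\,dx,\qquad
  \tilde\rho_j(t)=\int e^{tz}\rho_j(z)\,dz .
\]
These are finite, and $L_{j+1}\le\|f\|_\infty L_j$. We may thus multiply
\eqref{eq:relation} by $e^{-tu}$ and integrate term by term, to get
$\sum_j\tilde\rho_j(t)L_j(t)=0$. If $k$ is the least index with $\rho_k\ne0$,
it follows that
\[
  |\tilde\rho_k(t)|\le Ce^{Ct}L_{k+1}(t)/L_k(t).
\]
By Laplace's method, as $t\to\infty$,
\[
  \ln L_j(t)\sim\max_{x>0}(tx-jax^\alpha)
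  =C_{a,\alpha}\,j^{-1/(\alpha-1)}\,t^{\alpha/(\alpha-1)},
  \qquad C_{a,\alpha}>0 .
\]
So $\tilde\rho_k(t)$ decays faster than every exponential as $t\to\infty$. Let
$\rho_k$ be supported in $[-R_1,R_1]$. The entire function
$e^{R_1t}\tilde\rho_k(t)$ has exponential type and is bounded on the real and
imaginary axes. By the Phragm\'en--Lindel\"of principle in each quadrant it is
bounded, hence constant, hence zero. Then $\rho_k=0$, a contradiction.
\end{proof}

The lower bounds apply a fortiori when $\nu$ is unknown and ranges over a class
that contains $N(0,\sigma^2)$. We have not determined the exact rate for the
probit link, nor whether Condition \ref{H3} remains sufficient when $\nu$ is
unknown.

\end{document}
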